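\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem*{Hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ms}[1]{\|#1\|_{L^2}}

\title{Open-Loop Control of Delayed Fractional Stochastic Systems with Mixed
Noise: Minimal Information and a Sharp H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the noise a controller must observe in the delayed impulsive
Caputo systems of order $1/2<q<1$ studied by Hakkar, Dhayal, Debbouche and
Torres. Under Lipschitz hypotheses, approximate controllability in mean square
requires that the observations, together with the Wiener increments outside the
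impulse intervals, generate the terminal $\sigma$-algebra. For a real Wiener
process, we construct a system for which this condition is also sufficient. We
then consider a linear fractional heat equation on an interval, controlled on
the whole interval, in which a real Wiener noise multiplies a memory term. For
an explicit kernel that is H\"older continuous of order $2-1/q$ in space,
\emph{deterministic} controls approximate the uncontrolled final state plus any
square-integrable function of those increments. No kernel that is $C^1$ in time
with values in a H\"older space of higher order has this property. In particular,
for our kernel, if there are no impulses and the Wiener process generates the
fractional Brownian motion, then every square-integrable random target is
approximated by controls fixed before the noise is drawn.
\end{abstract}

\section{Introduction}

Fractional derivatives and delay terms describe systems whose evolution depends
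on their past. Fractional Brownian motion (fBm) with Hurst parameter $H>1/2$
puts memory into the forcing as well. Non-instantaneous impulses, introduced
in~\cite{HO}, describe periods during which the differential equation is
suspended and another rule determines the state.

A stochastic system is approximately controllable if its final states are dense
among the square-integrable random variables. The usual proofs let the control
depend on the noise. This is the case for semilinear equations with bounded
nonlinearities in Mahmudov~\cite{Mah} and Sakthivel et al.~\cite{SSA}. It is also
the case in recent work on unbounded multiplicative noise. L\"u and
Wang~\cite{LW1} classified the controllability of finite-dimensional linear
systems, and in~\cite{LW2} they obtained null and approximate controllability of
a heat equation with an analytic noise coefficient by one adapted drift control.
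Huang and Liu~\cite{HL} showed that null controllability can fail for a smooth
coefficient.

Controls that do not depend on the randomness have mostly been used for other
goals. Zuazua~\cite{Z} and L\"u and Zuazua~\cite{LZ} steer the average of a system
with random parameters. Qi et al.~\cite{QZL} steer the mean of stochastic linear
ensembles and minimize their mean square error. Closest in spirit to our work,
Agrachev et al.~\cite{ABS} steer a parametrized family of ordinary differential
equations by one common control. We know of no earlier It\^o evolution equation
for which deterministic controls reach a dense set of random variables.

Hakkar et al.~\cite{HDDT} considered the system
\begin{equation}\label{sys}
\begin{cases}
{}^cD^q_tz(t)=Pz(t)+Au(t)+F(t,z_t)+G(t,z_t)\dfrac{dW(t)}{dt}
+\sigma(t)\dfrac{dB^H(t)}{dt}, & t\in I,\\
z(t)=K_i(t,z_t), & t\in(t_i,s_i],\\
z(t)=\phi(t), & t\le0,
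\end{cases}
\end{equation}
in a separable Hilbert space $Z$. Here $1/2<q<1$, $z_t=z(t+\cdot)$ is the history,
$W$ is a Wiener process, $B^H$ is an fBm with $1/2<H<1$, and
\[
0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T,\qquad I=\bigcup_{i=0}^m(s_i,t_{i+1}].
\]
We allow $m=0$, which means that there are no impulses. In~\cite{HDDT} the space
of controls is written as $L^2([0,T],\mathcal U)$, whereas the control in the
proof is a functional of both noises. That proof uses the boundedness of $F$ and
$G$. We determine how far the dependence of the control on the noise can be
reduced, and whether deterministic controls can be enough.

Let $\mathcal W_T$ be generated by the increments of $W$ inside $I$. Our results
are as follows.
\begin{enumerate}
\item Under Lipschitz hypotheses, approximate controllability requires that the
observations and $\mathcal W_T$ together determine all of the noise. If $G$ is
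bounded, the observations alone must do so (Theorem~\ref{lower}).
\item For real $W$, the first of these conditions is also sufficient for a suitable
system with arbitrarily small Lipschitz constants (Theorem~\ref{attain}).
\item Consider the linear example of~\cite{HDDT}, with real $W$, positive impulse
kernels and a control on the whole interval. After an explicit, arbitrarily small
change of the memory kernel in $G$, deterministic controls approximate every
element of $z^0(T)+L^2(\mathcal W_T;Z)$, where $z^0$ is the uncontrolled solution
(Theorem~\ref{open}). The new kernel is $C^1$ in time with values in
$C^{2-1/q}[0,\pi]$.
\item No kernel that is $C^1$ in time with values in $C^\alpha[0,\pi]$,
$\alpha>2-1/q$, has this property (Theorem~\ref{sharp}).
\end{enumerate}

In the third result, a large input that oscillates rapidly in space resonates with
the rough kernel. It leaves a slowly varying term of one order higher in the Wiener
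chaos, and the diffusion removes everything else before time $T$. We then iterate.
Enlarging the set of effective inputs step by step through fast oscillations is the
idea of the Agrachev--Sarychev method~\cite{AS}. Our kernel is a lacunary series
of Weierstrass type~\cite{Zyg}.

Section~\ref{s2} collects notation and standard estimates. Section~\ref{s3} treats
solvability and represents the solution of the linear system. The four results are
proved in Section~\ref{s4}. Section~\ref{s5} applies them to the example
of~\cite{HDDT}, and Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

Put $J=[0,T]$, and let $I^\circ$ be the interior of $I$ in $\mathbb R$. The processes $W$
and $B^H$ take values in separable Hilbert spaces and have trace-class
covariances. Their integrands carry the associated Hilbert--Schmidt norms. All
$\sigma$-algebras contain the null sets. Let $\mathcal F_t$ be generated by both
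noises up to time $t$, and assume that $W$ is an $(\mathcal F_t)$-Wiener process.
This holds when the noises are independent. It also holds when $B^H$ is the
Volterra transform of $W$, in which case $W$ alone generates $\mathcal F_t$; see
\cite[Chapter~5]{Nua}. We set
\[
\mathcal W_t=\sigma\Big(\int_0^r\mathbf 1_I\,dW:\ r\le t\Big),\qquad
\ms{\xi}=(\E\|\xi\|^2)^{1/2}.
\]
For real $W$, we use the Wiener--It\^o theorem~\cite[Chapter~1]{Nua}: every element
of $L^2(\mathcal W_t;Z)$ is an orthogonal sum of iterated It\^o integrals over
$I\cap(0,t)$ with unique square-integrable kernels.

\begin{Lemma}[see \cite{BH}]\label{fbm}
For a deterministic square-integrable $\Psi$,
\[
\E\Big\|\int_0^t\Psi\,dB^H\Big\|^2\le2Ht^{2H-1}\int_0^t\|\Psi(r)\|^2dr .
\]
\end{Lemma}

In all our constructions $W$ is real, $Z=L^2(0,\pi)$, and $P=\partial_x^2$ with
Dirichlet conditions. We then write
\[
e_n(x)=\sqrt{2/\pi}\,\sin nx,\qquad
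|v|_a^2=\sum_{n\ge1}n^{2a}\langle v,e_n\rangle^2,\qquad
\gamma=2-\frac1q\in(0,1).
\]
The solution operators are $T_q(t)e_n=a_n(t)e_n$ and $S_q(t)e_n=b_n(t)e_n$, where
\[
a_n(t)=E_{q,1}(-n^2t^q),\qquad b_n(t)=t^{q-1}E_{q,q}(-n^2t^q).
\]
The next lemma restates the positivity, the asymptotics and the derivative formula
of these Mittag-Leffler functions.

\begin{Lemma}[see \cite{GKMR}]\label{ML}
There are $c,C>0$ such that, for all $n\ge1$ and $t>0$,
\[
0<a_n(t)\le\frac{C}{1+n^2t^q},\qquad
\frac{c\,t^{q-1}}{(1+n^2t^q)^2}\le b_n(t)\le\frac{C\,t^{q-1}}{(1+n^2t^q)^2},\qquad
n^2\!\int_0^tb_n=1-a_n(t).
\]
\end{Lemma}

Consequently, for $0<\delta\le1$,
\begin{equation}\label{ints}
\int_0^T(a_n+b_n)\le Cn^{-2},\qquad
\int_0^Tb_n^2\le Cn^{-2\gamma},\qquad
\int_0^\delta b_n^2\ge c\,\delta^{2q-1}n^{-2\gamma}.
\end{equation}
For the last inequality, integrate over $(0,\delta n^{-2/q})$ only.

\begin{Lemma}\label{mult}
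Let $v\in Z$.
\begin{enumerate}
\item[(i)] If $\gamma<\alpha<1$ and $\chi\in C^\alpha[0,\pi]$, then
$|\chi v|_{-\gamma}\le C\|\chi\|_{C^\alpha}|v|_{-\gamma}$.
\item[(ii)] If $\chi\in C_c^\infty(0,\pi)$, then
$\|S_q(t)(\chi v)\|\le C_\chi\|S_q(t)v\|$ for $0<t\le T$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By duality, it suffices to prove the bound for $|\cdot|_\gamma$. Extend $v$ oddly
and $\chi$ evenly to the circle. There $|v|_\gamma^2$ is equivalent to
$\|v\|^2+\iint|v(x)-v(y)|^2|x-y|^{-1-2\gamma}dx\,dy$. The bound follows because
$|x|^{2\alpha-1-2\gamma}$ is integrable near $0$.

(ii) By Lemma~\ref{ML}, $\|S_q(t)v\|$ is comparable to
$t^{q-1}\|(1-t^qP)^{-2}v\|$. By duality, it suffices to show that
$\|(1-t^qP)^2(\chi w)\|\le C\|(1-t^qP)^2w\|$ for $w\in D(P^2)$. This follows from the
Leibniz rule, since $t^{qi/2}\|\partial_x^iw\|\le\|(1-t^qP)^2w\|$ for $0\le i\le4$.
\end{proof}

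\section{Solvability Results}\label{s3}

Let $\mathscr B$ be the Banach space of bounded, measurable, adapted maps
$z:J\to L^2(\Omega;Z)$ with the supremum norm. Its elements are extended to $t<0$
by a fixed deterministic history $\phi$. We use the following hypotheses.

\begin{Hypothesis}[H1]
The solution operators of $P$ are strongly continuous for $t>0$, and
$\|T_q(t)\|\le M$, $\|S_q(t)\|\le Mt^{q-1}$ on $(0,T]$. The operator $A$ is bounded
from a separable Hilbert space $\mathcal U$ to $Z$. The function $\sigma$ is
deterministic, measurable and bounded.
\end{Hypothesis}

\begin{Hypothesis}[H2]
For $z\in\mathscr B$, the maps $t\mapsto F(t,z_t),\,G(t,z_t),\,K_i(t,z_t)$ are measurable
and bounded in mean square. Their values at time $t$ are measurable with respect
to the $\sigma$-algebra generated by $z(r)$, $r\le t$.
\end{Hypothesis}

\begin{Hypothesis}[H3]
There are $L>0$ and $L_0<1$ such that, for $z,z'\in\mathscr B$ and
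$\Delta(t)=\sup_{r\le t}\ms{z(r)-z'(r)}$,
\begin{gather*}
\ms{F(t,z_t)-F(t,z'_t)}+\ms{G(t,z_t)-G(t,z'_t)}\le L\Delta(t),\\
\ms{K_i(t,z_t)-K_i(t,z'_t)}\le L_0\Delta(t)+L\int_0^t\Delta(r)\,dr.
\end{gather*}
\end{Hypothesis}

Hypothesis (H2) says that the coefficients have no randomness of their own. The phase
space norm of~\cite{HDDT} satisfies
$c\,\Delta(t)\le\|z_t-z'_t\|_{\mathcal D_h}\le\varpi\Delta(t)$. Hence (H3) follows from the
Lipschitz conditions of that paper and its condition $\varpi^2L_{\mathcal K_i}<1$.

\begin{Definition}
Let $u$ be progressively measurable with $\E\int_0^T\|u\|^2dt<\infty$. A mild solution
of~\eqref{sys} is a process $z\in\mathscr B$ such that $z(0)=\phi(0)$, $z(t)=K_i(t,z_t)$ on
$(t_i,s_i]$, and, on $(s_i,t_{i+1}]$,
\begin{equation}\label{mild}
z(t)=T_q(t-s_i)z(s_i)+\int_{s_i}^tS_q(t-r)
\big[(Au(r)+F(r,z_r))\,dr+G(r,z_r)\,dW(r)+\sigma(r)\,dB^H(r)\big].
\end{equation}
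\end{Definition}

Thus, as in~\cite{HDDT}, the Caputo derivative restarts at each $s_i$. The next
theorem is routine. We record it because we need a constant independent of $u$.

\begin{Theorem}\label{exist}
Assume (H1)--(H3). Then~\eqref{sys} has a unique mild solution $z^u$. If a process
$\omega\in\mathscr B$ is added to the right side of~\eqref{mild}, the solution changes by at most
$C\|\omega\|_{\mathscr B}$ in $\mathscr B$, where $C$ does not depend on $u$.
\end{Theorem}

\begin{proof}
We treat the $2m+1$ intervals in order. Suppose that $z$ is known up to the left end
of the interval $(a,b]$, and use the norm $\sup_{a<t\le b}e^{-\lambda t}\ms{z(t)}$. The right side
of the equation on $(a,b]$ has Lipschitz constant at most
\[
ML\Big[\int_0^\infty t^{q-1}e^{-\lambda t}dt+
\Big(\int_0^\infty t^{2q-2}e^{-2\lambda t}dt\Big)^{1/2}\Big]
\qquad\text{or}\qquad L_0+\frac L\lambda,
\]
according to the type of the interval. For large $\lambda$ it is a contraction. It is also
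Lipschitz in $z|_{[0,a]}$ and in $\omega$, uniformly in $u$, and hence so is its fixed point.
\end{proof}

We now turn to the linear system on $(0,\pi)$, with Dirichlet conditions,
\begin{equation}\label{lin}
\begin{cases}
{}^cD^q_tz=\partial_x^2z+u+f*z+(k*z)\dfrac{dW}{dt}+\sigma\dfrac{dB^H}{dt}, & t\in I,\\
z=\kappa_i*z, & t\in(t_i,s_i],\\
z=\phi, & t\le0,
\end{cases}
\end{equation}
where $(k*z)(t,x)=\int_{-\infty}^tk(t-r,x)z(r,x)\,dr$, and likewise for $f$ and $\kappa_i$.

\begin{Hypothesis}[H4]
The process $W$ is real, $\sigma$ is as in (H1), and $\phi$ is bounded and measurable.
The kernels $f\ge0$ and $\kappa_i>0$ are scalar, integrable and $C^1$ on $[0,\infty)$. The kernel
$k$ is integrable and $C^1$ on $[0,\infty)$ with values in $C[0,\pi]$.
\end{Hypothesis}

Under (H4), system~\eqref{lin} satisfies (H1)--(H3) with $L_0=0$. We have $z^u=z^0+y^u$,
where $y^u$ is the solution with $\phi=0$ and $\sigma=0$. The process $y^u$ depends only
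on the restriction of $k$ to $J\times[0,\pi]$, and all norms of $k$ refer to this set.

For $r\in I^\circ$, let $p_n(t)=p_n(t,r)$ be the response of the $n$th mode to a unit source at
time $r$. It vanishes for $t\le r$, and for $t>r$ it solves
\begin{equation}\label{pn}
p_n(t)=
\begin{cases}
b_n(t-r)\mathbf 1_{\{r>s_i\}}+a_n(t-s_i)p_n(s_i)
+\displaystyle\int_{s_i}^tb_n(t-\tau)(f*p_n)(\tau)\,d\tau, & t\in(s_i,t_{i+1}],\\
(\kappa_i*p_n)(t), & t\in(t_i,s_i].
\end{cases}
\end{equation}
These Volterra equations have a unique integrable solution, which is nonnegative.
Define operators on $Z$ by
\[
U(t,r)e_n=p_n(t,r)e_n,\qquad R_k(t,r)=\int_r^tk(t-\tau)U(\tau,r)\,d\tau,
\]
where $k(\tau)$ acts by multiplication. All kernels in the variables $(t,r)$ are taken to be zero
for $t\le r$.

\begin{Lemma}\label{prop}
Assume (H4), and let $\Lambda\subset I^\circ$ be compact.
\begin{enumerate}
\item[(i)] We have $0<p_n(T,r)\le C(T-r)^{q-1}$ and $\int_Ip_n(T,r)^2dr\le Cn^{-2\gamma}$.
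Moreover, $p_n(T,r)\le C_\Lambda n^{-4}$ for $r\in\Lambda$, and $p_n(T,r)\ge b_n(T-r)$ for $r>s_m$.
\item[(ii)] For $v\in Z$, $\|R_k(t,r)v\|\le C\|k\|_\infty|v|_{-1}$.
\item[(iii)] There is a bounded measurable function $p_\infty(t,r)$, independent of $k$ and
vanishing for $t\in I$, with the following property. Put
\[
k^\sharp(t,r)=k(t-r)+\int_r^tk(t-\tau)p_\infty(\tau,r)\,d\tau .
\]
Then, for $r\in\Lambda$, $r<t\le T$, $\varphi\in D(P)$ and $\theta\in\{1,2\}$,
\[
\|R_k(t,r)(-P\varphi)-k^\sharp(t,r)\varphi\|\le C_{\Lambda,k}\,(t-r)^{-q\theta/2}|\varphi|_{-\theta}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Step 1. Put $\Pi_n(t)=n^2\int_0^tp_n(\tau)\,d\tau$. On $(t_i,s_i]$ we have $n^2p_n\le C\Pi_n$. On
$(s_i,t_{i+1}]$, integrating~\eqref{pn} gives
$\Pi_n(t)\le1+C\Pi_n(s_i)+C\int_{s_i}^t\Pi_n$. Gronwall's inequality, applied on each
interval in turn, gives $\Pi_n\le C$ uniformly in $n$ and $r$. Hence $f*p_n$ and $\kappa_i*p_n$
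are at most $Cn^{-2}$. So $p_n\le Cn^{-2}$ outside $I$, and for $t\in(s_i,t_{i+1}]$ with $t>r$,
\begin{equation}\label{rem}
0\le p_n(t,r)-b_n(t-r)\mathbf 1_{\{r>s_i\}}\le Cn^{-2}\big(a_n(t-s_i)+n^{-2}\big).
\end{equation}
At $t=T$ the right side is at most $Cn^{-4}$. If $r<s_m$, then $p_n(s_m,r)>0$ because
$\kappa_m>0$, and so $p_n(T,r)>0$. Together with Lemma~\ref{ML} and~\eqref{ints}, this proves (i).
We also obtain $np_n(t,r)\le C(t-r)^{q/2-1}$, which proves (ii).

Step 2. Fix $r\in\Lambda$. On $(t_i,s_i]$, integration by parts gives
\[
\Pi_n'(t)=(V\Pi_n)(t):=\kappa_i(0)\Pi_n(t)+\int_r^t\kappa_i'(t-\tau)\Pi_n(\tau)\,d\tau.
\]
If $r\in(s_i,t_{i+1})$, then~\eqref{rem} and~\eqref{ints} show that the integral of $n^2p_n$ over
$(r,t)\cap I$ is $1-a_n(\min\{t,t_{i+1}\}-r)+O(n^{-2})$. Since $t_{i+1}-r$ is bounded below on $\Lambda$,
\[
\Pi_n(t)=1+\int_{(r,t)\setminus I}(V\Pi_n)(\tau)\,d\tau+O\big(a_n(t-r)+n^{-2}\big).
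\]
Let $\Pi$ solve this equation on $[r,T]$ without the error term, and put $p_\infty(\cdot,r)=\Pi'$.
This function vanishes on $I$ and is bounded uniformly in $r\in I^\circ$. By Gronwall's
inequality and~\eqref{ints},
\begin{equation}\label{Pi}
|\Pi_n(t)-\Pi(t)|\le C\big(a_n(t-r)+n^{-2}\big)\le Cn^{-\theta}(t-r)^{-q\theta/2}.
\end{equation}
Let $\mathbf\Pi(t)e_n=\Pi_n(t)e_n$. Integration by parts gives
\[
R_k(t,r)(-P\varphi)=k(0)\mathbf\Pi(t)\varphi+\int_r^tk'(t-\tau)\mathbf\Pi(\tau)\varphi\,d\tau .
\]
Since $\Pi(r)=1$, the same expression with $\Pi$ in place of $\mathbf\Pi$ equals $k^\sharp(t,r)\varphi$.
Now~\eqref{Pi} proves (iii).
\end{proof}

For a function $v:J\to Z$, put
\[
[v]^2=\int_I\big(\|U(T,t)v(t)\|^2+|v(t)|_{-1}^2\big)\,dt\le C\int_I(T-t)^{2q-2}\|v(t)\|^2dt .
\]
By Lemma~\ref{prop}(i), $[\mathbf 1_{(a,b)}w]\le C|w|_{-\gamma}$ for a fixed vector $w$. If $v$ is absolutely
continuous on $[a,T]$, we write $v(t)=v(T)-\int_t^Tv'$ and use Minkowski's inequality to get
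\begin{equation}\label{key}
[\mathbf 1_{(a,T)}v]\le C\Big(|v(T)|_{-\gamma}+\int_a^T|v'(t)|_{-\gamma}\,dt\Big).
\end{equation}

Let $\mathcal X$ be the Hilbert space of $(\mathcal W_t)$-progressive $Z$-valued processes on $I$ with
$\E\int_I(T-t)^{2q-2}\|v(t)\|^2dt<\infty$. For $v\in\mathcal X$, define
\[
\mathbf Uv=\int_IU(T,r)v(r)\,dW(r),\qquad
(\mathbf Rv)(t)=\int_{I}R_k(t,r)v(r)\,dW(r).
\]

\begin{Lemma}\label{rep}
Assume (H4). The operator $1-\mathbf R$ is invertible on $\mathcal X$, and
$\mathbf L=\mathbf U(1-\mathbf R)^{-1}=\sum_{l\ge0}\mathbf U\mathbf R^l$ satisfies
\begin{equation}\label{L}
\E\|\mathbf Lv\|^2\le C\,\E[v]^2,\qquad \mathbf L=\mathbf U+\mathbf L\mathbf R.
\end{equation}
For deterministic $u\in L^2(J;Z)$,
\begin{equation}\label{yT}
y^u(T)=\int_IU(T,r)u(r)\,dr+\mathbf Lv_u,\qquad v_u(t)=\int_IR_k(t,r)u(r)\,dr.
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma~\ref{prop}(ii), the It\^o isometry and induction,
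\[
\sup_t\E\|\mathbf R^lv(t)\|^2\le\frac{C^l}{(l-1)!}\int_I\E|v(r)|_{-1}^2dr,\qquad l\ge1.
\]
This gives the invertibility and~\eqref{L}. By~\eqref{pn}, the stochastic Fubini theorem and
uniqueness,
\[
y^u(t)=\int_IU(t,r)\big[u(r)\,dr+(k*y^u)(r)\,dW(r)\big].
\]
Fubini's theorem applies because $\|U(t,r)\|\le C(t-r)^{q-1}$ is square-integrable. Convolving
with $k$ gives $k*y^u=v_u+\mathbf R(k*y^u)$, and~\eqref{yT} follows.
\end{proof}

\section{Approximate Controllability}\label{s4}

An \emph{observation} is a filtration $\mathbb O=(\mathcal O_t)_{t\in J}$ with $\mathcal O_t\subset\mathcal F_t$ and
$\mathcal O_T=\bigvee_{t<T}\mathcal O_t$. The last condition loses nothing, since the value of a control at
the single time $T$ is irrelevant.

\begin{Definition}
System~\eqref{sys} is $\mathbb O$-approximately controllable if the states $z^u(T)$, where $u$ is
$\mathbb O$-progressive and $\E\int_0^T\|u\|^2dt<\infty$, are dense in $L^2(\mathcal F_T;Z)$.
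\end{Definition}

The trivial observation corresponds to deterministic, or open-loop, controls.

\begin{Theorem}\label{lower}
Assume (H1)--(H3). There is a constant $C$ such that, for every observation $\mathbb O$, every
$\mathbb O$-progressive control $u$ and every $\xi\in L^2(\mathcal F_T;Z)$,
\begin{equation}\label{lb}
\ms{z^u(T)-\xi}\ge\ms{\xi-\E[\xi\mid\mathcal O_T\vee\mathcal W_T]}-C .
\end{equation}
Thus $\mathbb O$-approximate controllability requires
\begin{equation}\label{info}
\mathcal O_T\vee\mathcal W_T=\mathcal F_T .
\end{equation}
If $G$ is uniformly bounded in mean square, then~\eqref{lb} holds with $\mathcal O_T$ in place of
$\mathcal O_T\vee\mathcal W_T$, and $\mathcal O_T=\mathcal F_T$ is necessary.
\end{Theorem}

\begin{proof}
Let $\tilde z$ be the solution with the same control and $\sigma=0$. By Lemma~\ref{fbm} and
Theorem~\ref{exist}, $\ms{z^u(T)-\tilde z(T)}\le C$ uniformly in $u$. The contractions that define
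$\tilde z$ preserve adaptedness to $\mathcal O_t\vee\mathcal W_t$, by (H2) and because their stochastic
integrals extend over subintervals of $I$. Hence $\tilde z(T)$ is $\mathcal O_T\vee\mathcal W_T$-measurable,
which gives~\eqref{lb}. If~\eqref{info} fails, the right side of~\eqref{lb} is positive for a large
multiple of a suitable $\xi$.

If $G$ is bounded, take $\tilde z$ to be the solution with $G=0$ and $\sigma=0$. It is
$\mathbb O$-adapted. Both omitted integrals are bounded in $\mathscr B$ uniformly in $u$, so the same
argument applies.
\end{proof}

So deterministic controls never suffice when $G$ is bounded, as it is in the controllability
proof of~\cite{HDDT}. Without boundedness, condition~\eqref{info} cannot be strengthened.

\begin{Theorem}\label{attain}
Let $W$ be real, $Z=\mathcal U=L^2(0,\pi)$, $P=\partial_x^2$ with Dirichlet conditions, $A$ the identity,
$K_i=0$ and $\phi=0$. Let $\sigma$ be as in (H1). For every $\varepsilon>0$ there are $F$ and $G$ satisfying
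(H2) and (H3) with $L=2\varepsilon$ such that, for every observation $\mathbb O$, system~\eqref{sys} is
$\mathbb O$-approximately controllable if and only if~\eqref{info} holds.
\end{Theorem}

\begin{proof}
Necessity is Theorem~\ref{lower}. For sufficiency, take
\[
G(t,z_t)=\varepsilon\sum_{n\text{ odd}}\langle z(t),e_n\rangle e_{n+1}.
\]
The control will store an amplified record of $W$ in a high mode, and $F$ will read this
record from the history shortly before $T$.

Step 1. We choose a dense family of targets. Let $\chi_1,\chi_2,\ldots\in C_c^\infty(I^\circ)$ be dense in
$L^2(I)$, and put $Y^d=(\int\chi_l\,dW)_{l=1}^d$. Choose countably many bounded Lipschitz functions
of the vectors $Y^d$ that are dense in $L^2(\mathcal W_T;Z)$. Interpolate finite lists of them
linearly in one extra variable. This gives a countable family of bounded Lipschitz maps
$\Phi:\mathbb R^{1+d}\to Z$, $d\ge1$, with $\Phi(0,\cdot)=0$, such that any
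$\xi_1,\dots,\xi_p\in L^2(\mathcal W_T;Z)$ are approximated arbitrarily well by
$\Phi(1,Y^d),\dots,\Phi(p,Y^d)$ for some member $\Phi$.

Under~\eqref{info}, the sums $\sum_i\mathbf 1_{\Omega_i}\xi_i$, where $(\Omega_i)$ is a finite partition in some
$\mathcal O_t$ with $t<T$, are dense in $L^2(\mathcal F_T;Z)$. It is therefore enough to approximate
\begin{equation}\label{target}
z^0(T)+\Phi(\eta,Y^d),\qquad\eta\text{ bounded and $\mathcal O_t$-measurable for some }t<T.
\end{equation}
List the family as $\Phi_1,\Phi_2,\dots$, with each member repeated infinitely often.

Step 2. We construct $F$. Fix $j$, and let $\Phi_j$ be defined on $\mathbb R^{1+d}$. Choose
$0<\delta_j\le1/j$ so that $s_m$ and the supports of $\chi_1,\dots,\chi_d$ lie to the left of $T-3\delta_j$.
Take $\rho\in C_c^\infty(I^\circ\cap(0,T-3\delta_j))$ equal to $1$ on these supports, and
$\chi_0\in C_c^\infty(T-3\delta_j,T-2\delta_j)$ with $\int\chi_0^2=1$. For odd $n$ and a bounded
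$\mathcal O_{T-3\delta_j}$-measurable $\eta$, consider the $\mathbb O$-progressive control
\begin{equation}\label{uj}
u=n^3\big({}^cD^q_t\rho+n^2\rho\big)e_n+\varepsilon n\eta\big({}^cD^q_t\chi_0+(n+1)^2\chi_0\big)e_{n+1}
\quad\text{on }I,
\end{equation}
where the derivatives restart at each $s_i$. For $F=0$ and $\sigma=0$, its solution vanishes outside
$I$, and on $(s_i,t_{i+1}]$ it equals
\[
y(t)=n^3\rho(t)e_n+\varepsilon\Big(n\eta\chi_0(t)+n^3\int_{s_i}^tb_{n+1}(t-r)\rho(r)\,dW(r)\Big)e_{n+1}.
\]
Define
\[
\ell_j(z)=\Big(\frac1{\varepsilon n}\int_0^T\chi_l(t)\langle z(t),e_{n+1}\rangle\,dt\Big)_{l=0}^d,\qquad
F_j(t,z_t)=\frac{\Gamma(q+1)}{\delta_j^q}\,\mathbf 1_{\{t>T-\delta_j\}}\,\Phi_j(\ell_j(z)).
\]
Note that $\ell_j(z)$ uses $z$ only before time $T-2\delta_j$.

Let $n\to\infty$. Since $\rho$ vanishes near $T$, Lemma~\ref{ML} gives $\ms{y(T)}=O(1/n)$. The same
lemma shows that $n^2b_{n+1}$ is an approximate identity. By the stochastic Fubini theorem,
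the $l$th component of $\ell_j(y)$ therefore tends to $\eta\int\chi_l\chi_0+\int\rho\chi_l\,dW$. That is,
$\ell_j(y)\to(\eta,Y^d)$ in mean square, with an error independent of $\eta$. Finally, the norm of
$\ell_j:\mathscr B\to L^2(\Omega;\mathbb R^{1+d})$ is $O(1/n)$.

Fix an odd $n=n_j>n_{j-1}$ so large that $\ms{y(T)}$, this error and this norm are at most $1/j$,
and that $F_j$ has Lipschitz constant at most $\varepsilon2^{-j}$. Then $F=\sum_jF_j$ and $G$ satisfy
(H2) and (H3), and they do not depend on $\mathbb O$.

Step 3. We approximate~\eqref{target}. Let $j\to\infty$ through the indices with $\Phi_j=\Phi$. Use the
control~\eqref{uj} with $n=n_j$, and put $x=z^u-z^0-y$. For $i\ne j$ we have $\ell_i(y)=0$, and $F_j$
vanishes up to time $T-\delta_j$. Hence $z^0+y$ solves the controlled system up to that time, and
$x=0$ there. Thus
\[
\Xi_j:=\Phi(\ell_j(z^u))-\Phi(\ell_j(z^0))=\Phi(\ell_j(z^0+y))-\Phi(\ell_j(z^0))\longrightarrow\Phi(\eta,Y^d)
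\]
in mean square. For $t>T-\delta_j$, the Lipschitz bounds for $G$ and $\sum_{i\ne j}F_i$ give
\[
\Big\|x(t)-\frac{\Gamma(q+1)}{\delta_j^q}\int_0^{t-T+\delta_j}S_q(r)\Xi_j\,dr\Big\|_{L^2}
\le C\delta_j^{q-1/2}\|x\|_{\mathscr B}.
\]
The integral term is bounded by $C\sup\|\Phi\|$. So $\|x\|_{\mathscr B}$ stays bounded, and the right side
tends to $0$. The operators $\Gamma(q+1)\delta^{-q}\int_0^\delta S_q(r)\,dr$ are uniformly bounded and
tend strongly to the identity as $\delta\to0$. Hence $x(T)\to\Phi(\eta,Y^d)$. Since $y(T)\to0$, the
proof is complete.
\end{proof}

For example, let $\mathcal O_t$ be generated by $B^H$ and by the increments of $W$ in the impulse
intervals, up to time $t$. Then~\eqref{info} holds. If the two noises are independent, this
controller knows nothing about the noise that multiplies the state.

The drift in Theorem~\ref{attain} was built for the purpose. We next show that the linear
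system~\eqref{lin}, whose coefficients act pointwise in space, can also be steered without
observing $W$. Let $\mathcal R_k$ be the closure of
\[
\{y^u(T):\ u\in L^2(J;Z)\text{ deterministic}\}.
\]
It is a subspace of $L^2(\mathcal W_T;Z)$, and the closed open-loop reachable set is
$z^0(T)+\mathcal R_k$.

Let $\mathscr G$ be the set of functions $g(\tau)=e^{-\lambda\tau}$ with rational $\lambda\in[6,8]$, and define
$g^\sharp$ as in Lemma~\ref{prop}(iii). We use the following condition on $k$.
\begin{enumerate}
\item[{[R]:}] For every $g\in\mathscr G$, every $j\ge1$ and every compact $\Lambda\subset I^\circ$, we have
$\inf_{w\in Z}D_k(w)=0$, where
\[
D_k(w)=\int_\Lambda\Big(\|U(T,r)w\|^2+\big[R_k(\cdot,r)w-g^\sharp(\cdot,r)e_j\big]^2\Big)dr.
\]
\end{enumerate}

\begin{Lemma}\label{chaos}
If (H4) and [R] hold, then $\mathcal R_k=L^2(\mathcal W_T;Z)$.
\end{Lemma}

\begin{proof}
Let $\mathcal X^1$ be the real-valued analogue of $\mathcal X$. Let $\mathcal Y$ be the closed subspace of those
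$\beta\in\mathcal X^1$ for which $\mathbf L(\beta e_j)\in\mathcal R_k$ for all $j$. For such $\beta$ we have
$\mathbf L(\beta w)\in\mathcal R_k$ for all $w\in Z$.

Step 1. We find elements of $\mathcal Y$. Let $g\in\mathscr G$, and let $\beta$ be deterministic, bounded
and supported in a compact $\Lambda\subset I^\circ$. Put $\beta_g(t)=\int_Ig^\sharp(t,r)\beta(r)\,dr$. For the control
$u=\beta w$, formulas~\eqref{yT} and~\eqref{L} and the Cauchy--Schwarz inequality give
\[
\E\|y^u(T)-\mathbf L(\beta_ge_j)\|^2\le CD_k(w).
\]
By [R], $\beta_g\in\mathcal Y$.

Next, let $\beta\in\mathcal Y$ be supported in $\Lambda$, with $\sup_r\E\beta(r)^2<\infty$. Put
$\beta^g(t)=\int_Ig^\sharp(t,r)\beta(r)\,dW(r)$. By~\eqref{L},
\[
\mathbf L(\beta w)-\mathbf L(\beta^ge_j)=\mathbf U(\beta w)+\mathbf L\big(\mathbf R(\beta w)-\beta^ge_j\big).
\]
By~\eqref{L} and the It\^o isometry, the second moment of the right side is at most $CD_k(w)$.
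Since $\mathbf L(\beta w)\in\mathcal R_k$, we conclude that $\beta^g\in\mathcal Y$.

Step 2. We show that $\mathcal Y=\mathcal X^1$. The span of $\mathscr G$ is dense in $C[0,T-r]$, because the Laplace
transform of a measure on this interval is entire. The map $g\mapsto g^\sharp(r+\cdot,r)$ is the
identity plus a Volterra operator, so it is an automorphism of $C[0,T-r]$. Therefore, for
$r\in I^\circ$ and $h\in L^1(r,T)$,
\begin{equation}\label{total}
\int_r^Th(t)g^\sharp(t,r)\,dt=0\ \text{ for all }g\in\mathscr G\quad\Longrightarrow\quad h=0.
\end{equation}
The space $\mathcal X^1$ is the orthogonal sum of the spaces $\mathcal X_l^1$, $l\ge0$, of processes
\[
t\longmapsto\int_{r_1<\dots<r_l<t}h(r_1,\dots,r_l,t)\,dW(r_1)\cdots dW(r_l),
\]
where all variables range over $I$. Suppose that $h\in\mathcal X^1_0$ is orthogonal to every $\beta_g$. For
almost every $r\in I$, we may then apply~\eqref{total} to the integrable function
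$\mathbf 1_I(t)(T-t)^{2q-2}h(t)$. Letting $r\downarrow0$ gives $h=0$. Thus $\mathcal X^1_0\subset\mathcal Y$.

Suppose that $\mathcal X^1_l\subset\mathcal Y$, and write $\mathbf r=(r_1,\dots,r_l)$. Let $\beta\in\mathcal X^1_l$ have a bounded
kernel $\omega(\mathbf r,r)$ that vanishes for $r$ outside a compact subset of $I^\circ$. Then
$\beta^g\in\mathcal Y\cap\mathcal X^1_{l+1}$, and its kernel is $\omega(\mathbf r,r)g^\sharp(t,r)$. If $h$ is orthogonal to all
these kernels, then for almost every $(\mathbf r,r)$,
\[
\int_{I\cap(r,T)}(T-t)^{2q-2}h(\mathbf r,r,t)\,g^\sharp(t,r)\,dt=0\quad\text{for all }g\in\mathscr G .
\]
By~\eqref{total}, $h=0$. Hence $\mathcal X^1_{l+1}\subset\mathcal Y$, and induction gives $\mathcal Y=\mathcal X^1$.

Step 3. By Step 2 and Lemma~\ref{rep}, $\mathcal R_k\supset\mathbf L\mathcal X=\mathbf U\mathcal X$. The last space contains
$e_n\int_I\beta\,dW$ whenever $\beta\in\mathcal X^1$ is supported where $p_n(T,\cdot)$ is bounded away from zero.
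Since $p_n(T,\cdot)>0$, the Wiener--It\^o theorem shows that $\mathcal R_k$ contains all centered
elements of $L^2(\mathcal W_T;Z)$. Finally, for $u=e_n$, the mean of $y^u(T)$ is a positive multiple of
$e_n$. So $\mathcal R_k$ contains the constants as well.
\end{proof}

For $0<\alpha<1$, define
\begin{equation}\label{Theta}
\Theta_\alpha(\tau,x)=\sum_{\nu=1}^\infty2^{-\alpha\nu}\,e^{-(7+\sin\nu)\tau}\cos(2^\nu x).
\end{equation}
Splitting the sum where $2^\nu|x-y|$ exceeds $1$ gives the classical bound
$\|\sum c_\nu2^{-\alpha\nu}\cos2^\nu x\|_{C^\alpha}\le C\sup|c_\nu|$. Hence $\Theta_\alpha$ is smooth in $\tau$ with
values in $C^\alpha[0,\pi]$.

\begin{Theorem}\label{open}
Assume (H4).
\begin{enumerate}
\item[(i)] Let $k=k_0+\varepsilon\Theta_\alpha$, where $\varepsilon\ne0$, $0<\alpha\le2-1/q$, and
$k_0\in C^1(J;C^{\alpha'}[0,\pi])$ for some $\alpha'>2-1/q$. Then $\mathcal R_k=L^2(\mathcal W_T;Z)$.
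\item[(ii)] Let $0<\alpha<2-1/q$, and let $\mathscr K_\alpha$ be the closure of the smooth kernels in
$C^1(J;C^\alpha[0,\pi])$. Then $\mathcal R_k=L^2(\mathcal W_T;Z)$ for all $k$ in a dense $G_\delta$ subset of
$\mathscr K_\alpha$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) We verify [R]. Fix $g(\tau)=e^{-\lambda\tau}$, $j$ and $\Lambda$, and put
$g_\nu(\tau)=e^{-(7+\sin\nu)\tau}$. Every point of $[-1,1]$ is a cluster point of $(\sin\nu)$. So for each
$N\ge1$ there is a set $\mathcal N$ of $N$ integers $\nu$ with $2^\nu\ge4j$ and $\|g_\nu-g\|_{C^1(J)}\le1/N$. Put
\[
\varphi=\frac2{\varepsilon N}\sum_{\nu\in\mathcal N}2^{\alpha\nu}\cos(2^\nu x)\,e_j,\qquad w=-P\varphi .
\]
The constants below do not depend on $N$.

Let $n_\nu\ge2^{\nu-1}$ be integers, indexed by a subset of $\mathcal N$, with no value taken more than
twice. We have $2\cos(n_\nu x)e_j=e_{n_\nu+j}-e_{n_\nu-j}$ and $n_\nu-j\ge2^{\nu-2}$. Since $\alpha\le\gamma$,
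orthogonality gives
\begin{equation}\label{lac}
\Big|\sum_\nu2^{\alpha\nu}\cos(n_\nu x)\,e_j\Big|_{-\gamma}\le C\sqrt N .
\end{equation}
Taking $n_\nu=2^\nu$ gives $|\varphi|_{-\gamma}\le CN^{-1/2}$. For $\mu\ge1$, expand the product
$\cos(2^\mu x)\varphi$, and apply~\eqref{lac} with $n_\nu=2^\nu+2^\mu$ and with $n_\nu=|2^\nu-2^\mu|$, $\nu\ne\mu$.
This gives
\[
\varepsilon\cos(2^\mu x)\,\varphi=\frac{2^{\alpha\mu}}N\,\mathbf 1_{\{\mu\in\mathcal N\}}\,e_j+\psi_\mu,\qquad
|\psi_\mu|_{-\gamma}\le CN^{-1/2},
\]
uniformly in $\mu$. Therefore
\[
k^\sharp\varphi-g^\sharp e_j=k_0^\sharp\varphi+\frac1N\sum_{\mu\in\mathcal N}(g_\mu-g)^\sharp e_j
+\sum_{\mu\ge1}2^{-\alpha\mu}g_\mu^\sharp\psi_\mu .
\]
Since $p_\infty$ is bounded, the operation $\sharp$ maps $C^1$ kernels boundedly to functions that are
Lipschitz in $t\in(r,T]$, uniformly in $r$. By~\eqref{key} and Lemma~\ref{mult}(i),
\[
\big[k^\sharp(\cdot,r)\varphi-g^\sharp(\cdot,r)e_j\big]\le CN^{-1/2}.
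\]
For $r\in\Lambda$, Lemma~\ref{prop}(iii) with $\theta=1$ gives
\[
\big[R_k(\cdot,r)w-k^\sharp(\cdot,r)\varphi\big]^2
\le C|\varphi|_{-1}^2\int_r^T(T-t)^{2q-2}(t-r)^{-q}dt\le\frac CN,
\]
and Lemma~\ref{prop}(i) gives $\|U(T,r)w\|\le C|\varphi|_{-2}\le CN^{-1/2}$. Thus $D_k(w)\le C/N$, and
Lemma~\ref{chaos} applies.

(ii) For fixed $w$, the quantity $D_k(w)$ is continuous in $k$, by Lemma~\ref{prop}(ii). In [R] it
suffices to take an exhausting sequence of sets $\Lambda$. So the kernels satisfying [R] form a
$G_\delta$ set. The series $\Theta_\gamma$ converges in $\mathscr K_\alpha$. By the proof of (i), the set contains
$k_0+\varepsilon\Theta_\gamma$ for all smooth $k_0$ and all $\varepsilon\ne0$, so it is dense.
\end{proof}

The exponent $2-1/q$ cannot be increased, whatever the form or sign of the kernel.

\begin{Theorem}\label{sharp}
Assume (H4), and let $k\in C^1(J;C^\alpha[0,\pi])$ with $\alpha>2-1/q$. Then
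$\mathcal R_k\ne L^2(\mathcal W_T;Z)$.
\end{Theorem}

\begin{proof}
We may assume $\alpha<1$. By Lemma~\ref{rep}, the first and second chaos kernels of $y^u(T)$ are
\[
h_1(r)=U(T,r)v_u(r),\qquad h_2(r,t)=U(T,t)R_k(t,r)v_u(r).
\]
We consider only $s_m<r<t<T$, where $k^\sharp(t,r)=k(t-r)$. If $k$ vanishes on
$[0,T-s_m]\times[0,\pi]$, then $h_2=0$ in this range for every $u$, and we are done.

Otherwise, there are open intervals $I_0\subset(s_m,T)$ and $\mathcal V\subset(0,\pi)$ such that
$|k(T-r,x)|$ is bounded away from zero on $I_0\times\mathcal V$. Choose $\chi,\tilde\chi\in C_c^\infty(\mathcal V)$ with
$\chi\ne0$ and $\tilde\chi=1$ on the support of $\chi$. Fix $r\in I_0$, write $v_u(r)=-P\varphi$, and put
\[
X=\|h_1(r)\|+\|h_2(r,\cdot)\|_{L^2(r,T;Z)} .
\]
The constants below may depend on $r$, but not on $u$.

Step 1. Since $p_n(T,r)\ge b_n(T-r)\ge cn^{-4}$, we have $|\varphi|_{-2}\le CX$. By
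Lemma~\ref{prop}(iii) with $\theta=2$,
\begin{equation}\label{split}
R_k(t,r)v_u(r)=k(t-r)\varphi+\rho(t),\qquad\|\rho(t)\|\le C(t-r)^{-q}X.
\end{equation}

Step 2. We show that $\psi=\chi\,k(T-r)\varphi$ satisfies $|\psi|_{-\gamma}\le CX$. The function
$\omega(t)=\tilde\chi\,k(t-r)/k(T-r)$ belongs to $C^1([r,T];C^\alpha[0,\pi])$, and
\[
\omega(t)\psi=\chi\,k(t-r)\varphi,\qquad\omega(T)\psi=\psi .
\]
Let $0<\delta\le\min\{1,(T-r)/2\}$, and let $\|\cdot\|_{(\delta)}$ be the norm of $L^2(T-\delta,T;Z)$ in the
variable $t$. By Lemma~\ref{mult}(ii), the inequality $b_n(T-t)\le p_n(T,t)$ and~\eqref{split},
\[
\|S_q(T-t)\omega(t)\psi\|_{(\delta)}\le C\|U(T,t)k(t-r)\varphi\|_{(\delta)}\le CX .
\]
By~\eqref{ints}, $\|S_q(T-t)\psi\|_{(\delta)}\ge c\,\delta^{q-1/2}|\psi|_{-\gamma}$. By~\eqref{key} and
Lemma~\ref{mult}(i),
\[
\|S_q(T-t)(\omega(t)-\omega(T))\psi\|_{(\delta)}\le C\delta\,|\psi|_{-\gamma}.
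\]
Thus $(c\,\delta^{q-1/2}-C\delta)|\psi|_{-\gamma}\le CX$, with constants independent of $\delta$. A small
$\delta$ proves the claim.

Step 3. Since $|\chi|_4<\infty$, the vector $\zeta(t)=U(T,t)^{-1}\chi$ belongs to $Z$ for $s_m<t<T$.
By~\eqref{split},
\[
\langle h_2(r,t),\zeta(t)\rangle=\langle\omega(t)\psi,\tilde\chi\rangle+\langle\rho(t),\chi\rangle .
\]
Steps 1 and 2 and Lemma~\ref{mult}(i) now give
\begin{equation}\label{constraint}
|\langle h_2(r,t),\zeta(t)\rangle|\le C_r(t-r)^{-q}
\big(\|h_1(r)\|+\|h_2(r,\cdot)\|_{L^2(r,T;Z)}\big).
\end{equation}
If a sequence of states converges in mean square, then along a subsequence the pairs
$(h_1(r),h_2(r,\cdot))$ converge in $Z\times L^2(r,T;Z)$ for almost every $r\in I_0$. So the kernels of every
element of $\mathcal R_k$ satisfy~\eqref{constraint} for almost every $r\in I_0$ and almost every $t\in(r,T)$.

Now take the double It\^o integral with the square-integrable kernel
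\[
h_2(r,t)=\mathbf 1_{I_0}(r)\,|2t-r-T|^{-1/4}\,U(T,t)\chi,\qquad r<t<T.
\]
For this kernel the left side of~\eqref{constraint} is $|2t-r-T|^{-1/4}\|\chi\|^2$, which is unbounded
near $t=(r+T)/2$. Hence this random variable does not belong to $\mathcal R_k$.
\end{proof}

\section{Example}\label{s5}

The example in~\cite[Section~5]{HDDT} is system~\eqref{lin} with $s_i=2i$, $t_i=2i-1$,
$f(\tau)=e^{-4\tau}$ and $k(\tau,x)=e^{-6\tau}$. Let the remaining data satisfy (H4). By
Theorem~\ref{sharp}, deterministic controls do not make this system approximately
controllable, even when $m=0$ and $\sigma=0$.

Now change only the kernel in the noise term, to
\[
k(\tau,x)=e^{-6\tau}+\varepsilon\sum_{\nu=1}^\infty2^{-\alpha\nu}e^{-(7+\sin\nu)\tau}\cos(2^\nu x),
\qquad0<\alpha<1,\quad\varepsilon\ne0 .
\]
This kernel is bounded by a multiple of $e^{-6\tau}$, and it is positive if $|\varepsilon|<2^\alpha-1$. So $G$
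remains linear and Lipschitz on the phase space used in~\cite{HDDT}. By
Theorems~\ref{open} and~\ref{sharp},
\[
\overline{\{z^u(T):\ u\in L^2(J;Z)\text{ deterministic}\}}=z^0(T)+L^2(\mathcal W_T;Z)
\quad\Longleftrightarrow\quad\alpha\le2-\frac1q .
\]
For $\alpha=1/2$, this holds exactly when $q\ge2/3$. In the range $\alpha\le2-1/q$, the best open-loop
error for a target $\xi\in L^2(\mathcal F_T;Z)$ is
\[
\inf_u\ms{z^u(T)-\xi}=\big\|\xi-z^0(T)-\E[\xi-z^0(T)\mid\mathcal W_T]\big\|_{L^2}.
\]

Suppose finally that $\alpha\le2-1/q$, that $m=0$, and that $B^H$ is the Volterra transform of $W$. Then
$\mathcal W_T=\mathcal F_T$, and the infimum is zero for every $\xi$. Thus deterministic controls bring
$z(T)$ arbitrarily close in mean square to $0$, although both noises act until time $T$. Other
deterministic controls bring it arbitrarily close to $(\max_{t\le T}B^H(t))\sin x$, for real $B^H$. By
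Theorem~\ref{lower}, deterministic controls cannot give a dense set in $L^2(\mathcal F_T;Z)$ for any
system satisfying (H1)--(H3) if $m\ge1$, or if $B^H$ is nonzero and independent of $W$.

\section{Conclusions}\label{s6}

Under (H1)--(H3), a controller for~\eqref{sys} must observe enough to complete
$\mathcal W_T$ to $\mathcal F_T$. For a real Wiener process, there are systems for which it needs nothing
more. This requires an unbounded diffusion coefficient. For the linear system~\eqref{lin},
deterministic controls can produce every square-integrable function of the Wiener increments
in $I$, up to an arbitrarily small error. Among kernels that are $C^1$ in time, the largest
spatial H\"older exponent that allows this is $2-1/q$.

Our positive results use controls on the whole of a one-dimensional domain, and we have not
estimated their size. It would be interesting to find how the cost grows with the chaos order
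of the target, and whether a similar threshold holds in higher dimensions.

\begin{thebibliography}{99}
\bibitem{HO} Hern\'andez, E.; O'Regan, D. On a new class of abstract impulsive differential
equations. \emph{Proc. Amer. Math. Soc.} \textbf{2013}, \emph{141}, 1641--1649.
\bibitem{Mah} Mahmudov, N.I. Approximate controllability of semilinear deterministic and
stochastic evolution equations in abstract spaces. \emph{SIAM J. Control Optim.}
\textbf{2003}, \emph{42}, 1604--1622.
\bibitem{SSA} Sakthivel, R.; Suganya, S.; Anthoni, S.M. Approximate controllability of fractional
stochastic evolution equations. \emph{Comput. Math. Appl.} \textbf{2012}, \emph{63}, 660--668.
\bibitem{LW1} L\"u, Q.; Wang, Y. A unified Kalman-type classification of controllability for
linear stochastic systems. arXiv:2610.14975, 2026.
\bibitem{LW2} L\"u, Q.; Wang, Y. Null controllability of a stochastic parabolic equation with a
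space-dependent analytic noise coefficient. arXiv:2609.28937, 2026.
\bibitem{HL} Huang, F.; Liu, Z. A counterexample to single-control null controllability of
stochastic heat equations. arXiv:2611.34337, 2026.
\bibitem{Z} Zuazua, E. Averaged control. \emph{Automatica} \textbf{2014}, \emph{50}, 3077--3087.
\bibitem{LZ} L\"u, Q.; Zuazua, E. Averaged controllability for random evolution partial
differential equations. \emph{J. Math. Pures Appl.} \textbf{2016}, \emph{105}, 367--414.
\bibitem{QZL} Qi, J.; Zlotnik, A.; Li, J.-S. Ensemble control of stochastic linear systems.
arXiv:1201.1857, 2012.
\bibitem{ABS} Agrachev, A.; Baryshnikov, Y.; Sarychev, A. Ensemble controllability by Lie
algebraic methods. \emph{ESAIM Control Optim. Calc. Var.} \textbf{2016}, \emph{22}, 921--938.
\bibitem{HDDT} Hakkar, N.; Dhayal, R.; Debbouche, A.; Torres, D.F.M. Approximate controllability
of delayed fractional stochastic differential systems with mixed noise and impulsive effects.
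\emph{Fractal Fract.} \textbf{2023}, \emph{7}, 104.
\bibitem{AS} Agrachev, A.; Sarychev, A. Navier--Stokes equations: controllability by means of low
modes forcing. \emph{J. Math. Fluid Mech.} \textbf{2005}, \emph{7}, 108--152.
\bibitem{Zyg} Zygmund, A. \emph{Trigonometric Series}, 3rd ed.; Cambridge University Press, 2002.
\bibitem{Nua} Nualart, D. \emph{The Malliavin Calculus and Related Topics}, 2nd ed.; Springer, 2006.
\bibitem{BH} Boufoussi, B.; Hajji, S. Neutral stochastic functional differential equations driven by
a fractional Brownian motion in a Hilbert space. \emph{Statist. Probab. Lett.}
\textbf{2012}, \emph{82}, 1549--1558.
\bibitem{GKMR} Gorenflo, R.; Kilbas, A.A.; Mainardi, F.; Rogosin, S.V. \emph{Mittag-Leffler
Functions, Related Topics and Applications}; Springer, 2014.
\end{thebibliography}

\end{document}
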